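# Guaranteed Rewards with Multiple Plays: A Trichotomy for the Rate Violation Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair bandit policy in the sense of Sinha (2024) promises each arm a minimum rate of reward. When the promises are feasible but leave no margin, existing methods bound the expected shortfall over $T$ rounds by roughly $\sqrt T$. In this paper, we ask when this shortfall can be avoided if several arms may be played together under a scheduling constraint. We show that there are exactly three answers. The minimax violation is bounded if every facet constraint of the capacity region involves an arm that appears in no other constraint. Otherwise, it is $\Theta(\sqrt T/\log^{3/2}T)$ if every maximal schedule makes every constraint tight, and $\Theta(\sqrt T)$ in all remaining cases. Every square crossbar switch of size at least two has the intermediate rate. We attain these rates with bandit feedback, on all time intervals, with $O(\sqrt{T\log T})$ regret. The lower bounds hold even with full information and no regret requirement.

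## 1 Introduction

A platform that only maximizes its total reward may leave its weaker participants with nothing. Sinha (2024) addressed this by guaranteeing each arm a target reward rate, and measured failure by the *rate violation penalty*, the largest expected cumulative shortfall of an arm. His BanditQ policy needs the targets only to be feasible. When tuned to ignore the regret, it has a penalty of at most $6\sqrt T$ with full information and $\tilde O(T^{5/8})$ with bandit feedback. That model plays one arm per round, whereas the applications behind it usually play several.

**Examples:** (1) A web page shows two of its $N$ advertisers at a time, and each advertiser is promised a click rate. (2) A wireless scheduler activates a set of non-interfering links, and each link is promised a data rate. (3) A crowdsourcing platform matches workers to clients in every round, and each worker–client contract promises a rate of earnings.

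The full-information argument of BanditQ uses little about the action set, and it gives $O(\sqrt T)$ in all these problems. This raises a question: *for which scheduling constraints is a penalty of order $\sqrt T$ necessary, and what replaces it when it is not?*

We answer this for every downward-closed family of schedules. The answer is sensitive to the combinatorics. In Example (3), the optimal penalty is of order $\sqrt T$ with two workers and three clients, but $\sqrt T/\log^{3/2}T$ with three of each.

### 1.1 Related Works

Li et al. (2019) studied combinatorial bandits with guaranteed *frequencies of play*, where the required allocation is known in advance. For guaranteed *rewards* and one play per round, Baudry et al. (2024) obtained constant violation in the presence of a feasibility margin. Ben Yahmed et al. (2025) extended that work to contexts. Their main metric sums the positive parts of the per-round shortfalls and is stricter than ours.

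With multiple plays, Steiger and Li (2026) obtained zero expected violation on long windows under Slater's condition, following the approach of Liu et al. (2021). Without a margin, general constrained bandit algorithms give $\tilde O(\sqrt T)$ regret and violation (Agrawal and Devanur, 2014; Bernasconi et al., 2024). We know of no earlier margin-free $o(\sqrt T)$ bound for switches, and no classification by action set.

The closest structural result is due to Niazadeh et al. (2021). They characterize the polytopes for which a random vertex with mean exactly $x$ can be sampled from coins of unknown biases $x_i$. Their samplers may use unboundedly many flips. We have a fixed budget and only need to *dominate* the unknown point, which leads to a different classification. Our $\sqrt T$ lower bound is a quantitative version of their argument that a sampler confined to a face at one input is confined to it at nearby inputs. Our intermediate lower bound is related to the nonexistence of locally unbiased estimators of nondifferentiable functionals (Hirano and Porter, 2012).

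Our policy borrows a device from functional estimation: localize the parameter, approximate the target by a polynomial of logarithmic degree, and estimate that polynomial without bias (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). In our problem no target function is given. We must construct a sufficiently smooth one, and the lower bound must cover every possible choice.

### 1.2 Our contributions

1. We classify all downward-closed families of schedules by their minimax penalty (Theorem 1).
2. We propose a policy, PolyFill, that attains the optimal order in each class with $O(\sqrt{T\log T})$ regret. It needs neither a margin nor the horizon.
3. We prove matching lower bounds for the two unbounded classes. They also show that, outside the first class, no policy that keeps its queues of order $\sqrt T$ can have an $o(\sqrt T)$ penalty.

## 2 Problem formulation

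There are $N$ arms and a known family of *schedules* $\mathcal S\subseteq\{0,1\}^N$, which is downward closed and contains the unit vectors. The reward vectors $r(t)\in[0,1]^N$ are i.i.d. with unknown mean $\mu$, and their coordinates may be dependent. On round $t$, the policy chooses $X(t)\in\mathcal S$, and arm $i$ receives $r_i(t)X_i(t)$. The policy then observes either these products (bandit feedback) or all of $r(t)$ (full information).

The *capacity region* $\Gamma=\operatorname{conv}\mathcal S$ is downward closed, so it can be written as
$$\Gamma=\{x\ge0: Ax\le \mathbf 1\},\qquad A\in[0,1]^{M\times N},$$
with no redundant row. We call the rows of $A=(a_{ki})$ *constraints*. Each defines a facet of $\Gamma$, and no row or column of $A$ is zero. We write $s(x)=\mathbf 1-Ax$ for the slack vector and put $H=\{x\in\mathbb R^N:Ax=\mathbf 1\}$.

**Fairness constraints:** Arm $i$ has a known target rate $\lambda_i>0$. To meet it, the arm must be played with frequency at least $\theta_i=\lambda_i/\mu_i$. The instance is *feasible* if this unknown *demand vector* $\theta$ lies in $\Gamma$. In that case $\mu_i,\theta_i\in[\lambda_i,1]$. Arms without a target can be deleted without changing the minimax penalty, but our regret bounds assume that every arm has one.

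**Offline Benchmark and Performance Metric:** Let $\mathrm{OPT}=\max\{\langle\mu,x\rangle:x\in\Gamma,\ x\ge\theta\}$. Following Sinha (2024), define
$$\mathrm{Regret}_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T\langle r(t),X(t)\rangle,\qquad 
\mathbb V(T)=\max_i\mathbb E\sum_{t=1}^T\big(\lambda_i-r_i(t)X_i(t)\big).$$
Let $\mathbb V^*(T)$ be the infimum over policies of the supremum of $\mathbb V(T)$ over feasible instances.

**Notation:** Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $\|\cdot\|$ for the maximum norm and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Constants $c,C$ may change from line to line. They depend on $(\mathcal S,\lambda)$, but never on the reward distribution or on $T$.

**The three types:** An arm is *private* to a constraint if it has a positive coefficient in that constraint and in no other. We call $\mathcal S$ *saturated* if every maximal schedule lies in $H$.

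**Lemma 1.** *$\mathcal S$ is saturated if and only if, for every $x\in\Gamma$, there is $z\ge0$ with $Az=s(x)$. If every constraint has a private arm, then $AB=\mathrm{Id}$ for some matrix $B\ge0$, and $\mathcal S$ is saturated.*

*Proof.* If $\mathcal S$ is saturated, write $x$ as a mixture of schedules and enlarge each to a maximal one. This gives $z$. Conversely, take $z$ for a maximal schedule $X$. Then $X+z\in\Gamma$ is a mixture of schedules that all contain $X$, so $z=0$ and $X\in H$.

For the last claim, let $i(k)$ be private to constraint $k$. Take $e_{i(k)}/a_{k,i(k)}$ as the $k$th column of $B$, and use $z=Bs(x)$. ∎

**Theorem 1.** *Suppose $0<\lambda_i<1/N$ for all $i$. Under either feedback model, the minimax penalty as $T\to\infty$ is as follows.*

| Type | Condition on $\mathcal S$ | $\mathbb V^*(T)$ |
|---|---|---|
| I | every constraint has a private arm | $O(1)$ |
| II | saturated, but not of Type I | $\Theta(\sqrt T/\log^{3/2}T)$ |
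| III | not saturated | $\Theta(\sqrt T)$ |

Theorem 1 follows from Theorems 2, 3 and 4 below. Only the lower bounds use $\lambda_i<1/N$. It ensures that the hard demand vectors correspond to means $\mu_i<1$.

## 3 PolyFill policy with bandit feedback

The policy runs in epochs of lengths $1,2,4,\dots$. Put $\kappa=\min_i\lambda_i/(2N)$ and $\Gamma_\kappa=\{x\in\Gamma:x\ge\kappa\}$. In each epoch, the policy fixes $x\in\Gamma_\kappa$ and draws i.i.d. schedules with mean $x$.

Given the past, an epoch of length $m$ provides $m$ i.i.d. samples
$$\hat r(t)=\big(r_i(t)X_i(t)/x_i\big)_{i}\in[0,1/\kappa]^N$$
with mean $\mu$. From them, the policy computes the vector $x^+$ for the next epoch. It uses $\mathbf 1/N$ in the first epoch and for as long as $m$ is below a sufficiently large constant. The aim is to make $\mathbb Ex^+$ nearly dominate $\theta$.

To allocate spare capacity, define
$$G(w,\alpha)=\max\{\langle w,z\rangle:z\ge0,\ Az\le\alpha\},\qquad w\in[0,1]^N,\ \alpha\in[0,1]^M.$$
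Then
$$\mathrm{OPT}=\langle\mu,\theta\rangle+G(\mu,s(\theta)).\tag{1}$$
The function $G$ is Lipschitz in $w$, since all admissible $z$ lie in $[0,1]^N$. It is also Lipschitz in $\alpha$. Indeed, in the dual program $\min\{\langle p,\alpha\rangle:p\ge0,\ A^\top p\ge w\}$, every $p_k$ can be truncated at the reciprocal of the smallest positive entry of $A$.

**The pilot estimate:** Let $\bar\mu$ be the mean of the first $m/2$ samples, with coordinate $i$ clipped to $[\lambda_i,1]$. Let $\bar\theta_i=\lambda_i/\bar\mu_i$.

**The update for Type III:** A plug-in rule suffices here. Put $\theta'=\bar\theta/\max(1,\|A\bar\theta\|)$ and return $x^+=\theta'+z$, where $z$ attains $G(\bar\mu,s(\theta'))$. Since $\theta'\ge\lambda/N$, we have $x^+\in\Gamma_\kappa$.

**The update for Types I and II:** Near the boundary of $\Gamma$, scaling $\bar\theta$ back into $\Gamma$ causes a downward bias of order $m^{-1/2}$. For a saturated family we can instead work in the affine space $H$, where projection commutes with expectation. We therefore need a point of $H$ above $\theta$ that can be estimated with little bias.

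Call $f:\mathbb R^M_+\to\mathbb R^N$ a *filling map* if
$$f(s(x))\ge0\quad\text{and}\quad Af(s(x))=s(x)\qquad\text{for all }x\in\Gamma.$$
Then $x+f(s(x))$ lies in $\Gamma\cap H$ and dominates $x$.

**Proposition 1.** *Every saturated family has a filling map $f$ with the following property. For all $\beta\in\mathbb R^M_+$, $\delta>0$ and integers $D\ge1$, there is a polynomial map $q:\mathbb R^M\to\mathbb R^N$ of total degree at most $D$ such that*
$$\|q(u)-f(\beta+\delta u)\|\le C\delta/D^2\qquad\text{for all }u\in[0,1]^M,\tag{2}$$
*and the absolute values of the nonconstant coefficients of $q$ sum to at most $\delta C^D$. For Type I, the error in (2) can be made zero with $D=1$.*

For Type I, take $f(s)=Bs$. The general case is proved in Appendix A.

The proposition explains the exponent $3/2$. The pilot locates the slack within $\delta\asymp\sqrt{\log m/m}$, and $m$ samples suffice to estimate a polynomial of degree $D\asymp\log m$. The remaining bias is $\delta/D^2$.

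---

**Algorithm 1: PolyFill update for Types I and II**

*Parameters:* $\delta=C_0\sqrt{\log m/m}$. For Type I, $D=1$. For Type II, $D=\lfloor c_0\log m\rfloor$. The constants $C_0$ and $c_0\le1$ are fixed in the analysis.

1. Set $\alpha=(s(\bar\theta)-\delta/2)^+$, let $z$ attain $G(\bar\mu,\alpha)$, and set $\beta=\alpha-Az$.
2. Take the polynomial $q$ of Proposition 1 for $(\beta,\delta,D)$.
3. From the second half of the samples, form $2D$ disjoint blocks of size $\lfloor m/(4D)\rfloor$, with means $\hat\mu^{(b)}$. Set $\xi_i^{(b)}=1-\hat\mu_i^{(b)}/\bar\mu_i$.
4. For $d=1,\dots,D$, set
$$\hat\theta_i^{(d)}=\bar\theta_i\big(1+\xi_i^{(2d-1)}+\xi_i^{(2d-1)}\xi_i^{(2d)}\big),\qquad \hat u^{(d)}=\big(s(\hat\theta^{(d)})-\alpha\big)/\delta.$$
5. Obtain $\hat q$ from $q$ by replacing each monomial $u_{k_1}\cdots u_{k_j}$, with $k_1\le\dots\le k_j$, by $\hat u^{(1)}_{k_1}\cdots\hat u^{(j)}_{k_j}$.
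6. Let $\tilde x$ be the Euclidean projection of $\hat\theta^{(1)}+z+\hat q$ onto $H$.
7. Return $x^+=\tilde x$ if $\tilde x\ge\kappa$, and $x^+=\mathbf 1/N$ otherwise.

---

The output lies in $\Gamma_\kappa$, since every nonnegative point of $H$ belongs to $\Gamma$.

### 3.1 Analysis

Define
$$\varepsilon_m=\begin{cases}(\log m/m)^{3/2}&\text{for Type I},\\ m^{-1/2}(\log m)^{-3/2}&\text{for Type II},\\ m^{-1/2}&\text{for Type III}.\end{cases}$$

**Proposition 2.** *On every feasible instance and for all sufficiently large $m$,*
$$\mathbb Ex^+\ge\theta-C\varepsilon_m,\qquad \mathbb E\langle\mu,x^+\rangle\ge\mathrm{OPT}-C\sqrt{\log m/m}.$$

*Proof.* For Type III, feasibility gives $\|A\bar\theta\|\le1+N\|\bar\theta-\theta\|$. Hence $\|\theta'-\theta\|\le C\|\bar\mu-\mu\|$, and the expectation of this is at most $C/\sqrt m$. Both claims now follow from $x^+\ge\theta'$, Eq. (1) and the Lipschitz property of $G$. We turn to Types I and II.

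**1. Localizing the demand:** Let $\mathcal E$ be the event that $\|\bar\mu-\mu\|$, $\|\bar\theta-\theta\|$ and $\|s(\bar\theta)-s(\theta)\|$ are all at most $\delta/2$. By Hoeffding's inequality, we can fix $C_0$ so that $\mathbb P(\mathcal E^c)\le Cm^{-2}$. Since $x^+$ is bounded, $\mathcal E^c$ contributes $O(m^{-2})$ to both claims. From now on, condition on a pilot sample in $\mathcal E$.

Since $s(\theta)\ge0$, we have $\alpha\le s(\theta)\le\alpha+\delta$. Thus $u=(s(\theta)-\alpha)/\delta$ lies in $[0,1]^M$, and $s(\theta+z)=\beta+\delta u\ge0$. So $\theta+z\in\Gamma$, and
$$x^\circ=\theta+z+f(\beta+\delta u)$$
lies in $\Gamma\cap H$. Moreover, by (1) and the Lipschitz property of $G$,
$$x^\circ\ge\theta,\qquad\langle\mu,x^\circ\rangle\ge\langle\mu,\theta+z\rangle\ge\mathrm{OPT}-C\delta.$$
It therefore suffices to show that $\|\mathbb Ex^+-x^\circ\|\le C\varepsilon_m$.

Projection onto $H$ is affine and fixes $x^\circ$. Hence $\tilde x-x^\circ$ is the image, under a fixed linear map, of
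$$(\hat\theta^{(1)}-\theta)+(\hat q-q(u))+\big(q(u)-f(\beta+\delta u)\big).\tag{3}$$

**2. Bounding the bias:** Put $\zeta_i=1-\mu_i/\bar\mu_i=O(\delta)$, so that $\bar\theta_i=\theta_i(1-\zeta_i)$. The blocks are independent, and so
$$\mathbb E\hat\theta_i^{(d)}=\bar\theta_i(1+\zeta_i+\zeta_i^2)=\theta_i(1-\zeta_i^3).$$
Thus the $\hat u^{(d)}$ are independent with a common mean $u'=u+O(\delta^2)$, and $\mathbb E\hat q=q(u')$.

By the coefficient bound, $q$ has Lipschitz constant at most $\delta C^D$ on $[-2,2]^M$. Taking expectations in (3) gives
$$\|\mathbb E\tilde x-x^\circ\|\le\delta^3C_1^D+C\delta/D^2\tag{4}$$
for some constant $C_1$. The last term is absent for Type I.

**3. Bounding the fluctuations:** Since $D\le\log m$, Hoeffding's inequality gives
$$\|\xi_i^{(b)}\|_{L^8}\le C\big(\delta+\sqrt{D/m}\big)\le C\delta.$$
The $L^8$ norm is multiplicative over independent scalar factors. It follows that $\|\hat\theta^{(d)}-\theta\|_{L^8}\le C\delta$ and $\|\hat u^{(d)}\|_{L^8}\le C$, and that each product in Line 5 has $L^8$ norm at most $C^D$.

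The constant term of $q$ cancels in $\hat q-q(u)$. After enlarging $C_1$, we therefore get from (3) that
$$\|\tilde x-x^\circ\|_{L^8}\le\delta C_1^D.\tag{5}$$
The constant $C_1$ does not depend on $c_0$, so we can fix $c_0>0$ with $C_1^{c_0\log m}\le m^{1/8}$. For large $m$, the right side of (4) is then $O(\varepsilon_m)$, and that of (5) is at most $m^{-1/4}$.

**4. Bounding the effect of Line 7:** Let $Z=\|\tilde x-x^\circ\|$. Since $x^\circ\ge\lambda\ge2\kappa$, we have $x^+=\tilde x$ whenever $Z\le\kappa$. Hence
$$\|\mathbb Ex^+-\mathbb E\tilde x\|\le\mathbb E\big[(1+Z)\mathbb 1(Z>\kappa)\big]\le C\,\mathbb EZ^8\le Cm^{-2}.$$
Together with (4), this completes the proof. ∎

**Theorem 2.** *Fix any $\lambda>0$. On every feasible instance and for every $T\ge2$, PolyFill has $\mathrm{Regret}_T\le C\sqrt{T\log T}$. Moreover, for every arm $i$ and every interval $\mathcal I\subseteq[T]$,*
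$$\mathbb E\sum_{t\in\mathcal I}\big(\lambda_i-r_i(t)X_i(t)\big)\le\begin{cases}C&\text{for Type I},\\ C\sqrt T/\log^{3/2}T&\text{for Type II},\\ C\sqrt T&\text{for Type III}.\end{cases}$$

*Proof.* The epoch before the one containing round $t$ has length $m\in(t/4,t/2]$. Also, $X(t)$ is independent of $r(t)$. By Proposition 2, for all but a constant number of rounds, the expected shortfall on round $t$ is at most $C\varepsilon_t$ and the expected regret is at most $C\sqrt{\log t/t}$. Summing over $t$ proves both claims. ∎

## 4 Lower bounds with full information feedback

Assume now that $\lambda_i<1/N$ for all $i$. The policy may know $T$ and observes all rewards. For $\theta>\lambda$, let $\mathbb E_\theta$ refer to independent Bernoulli rewards with means $\mu_i=\lambda_i/\theta_i$. Define
$$Y=\frac1T\sum_{t=1}^TX(t)\in\Gamma,\qquad y(\theta)=\mathbb E_\theta Y.$$
Note that $y(\theta)$ is defined and lies in $\Gamma$ even when $\theta$ is infeasible.

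We have $\mathbb V(T)=T\max_i\mu_i(\theta_i-y_i(\theta))$. So if the worst-case penalty is at most $\epsilon T\min_i\lambda_i$ for some $\epsilon>0$, then
$$y(\theta)\ge\theta-\epsilon\qquad\text{for all }\theta\in\Gamma\text{ with }\theta>\lambda.\tag{6}$$

### 4.1 Families of Type III

Write $A_I$ for the submatrix of $A$ with rows in $I$. The following lemma, proved in Appendix B, provides a face of $\Gamma$ that fails to dominate some nearby demands.

**Lemma 2.** *If $\mathcal S$ is not saturated, there are a point $\theta^0\in\Gamma$ with $\theta^0\ge1/N$ and a vector $v$ such that*
$$A_Iv<0\quad\text{and}\quad v\notin\ker A_I-\mathbb R^N_+,$$
*where $I$ is the set of constraints tight at $\theta^0$.*

**Theorem 3.** *For Type III, $\mathbb V^*(T)\ge c\sqrt T$ for all large $T$.*

*Proof.* Suppose not. Then, along a sequence $T\to\infty$, there are policies satisfying (6) with $\epsilon=o(\tau)$, where $\tau=T^{-1/2}$. Take $\theta^0,I,v$ from Lemma 2, and define two more demand vectors by
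$$\theta^2=\theta^0+2\tau v,\qquad\theta_i^1=\lambda_i+\sqrt{(\theta_i^0-\lambda_i)(\theta_i^2-\lambda_i)}.$$
Then $\theta^1=\theta^0+\tau v+O(\tau^2)$. Since $A_Iv<0$, both vectors are feasible for large $T$.

Let $p_j$ be the law of the whole reward table under $\theta^j$. The odds of a unit reward for arm $i$ are $\lambda_i/(\theta_i-\lambda_i)$. Our choice of $\theta^1$ therefore gives
$$p_1=\frac{\sqrt{p_0p_2}}{\rho},\qquad \rho=\sum\sqrt{p_0p_2}\ge(1-C\tau^2)^{NT}\ge c.$$

Fix $k\in I$, and let $g_j$ be the expectation under $\theta^j$ of the nonnegative variable $s_k(Y)$. By (6), $g_0\le N\epsilon$ and $g_2\le s_k(\theta^2)+N\epsilon=O(\tau)$. The Cauchy–Schwarz inequality gives
$$g_1\le\sqrt{g_0g_2}/\rho=o(\tau).$$

Hence $w=(y(\theta^1)-\theta^0)/\tau$ satisfies $A_Iw\to0$, so its distance from $\ker A_I$ tends to zero. By (6), we also have $w\ge v-o(1)$. Thus $v$ lies in the closure of $\ker A_I-\mathbb R_+^N$. This cone is polyhedral and hence closed, which contradicts Lemma 2. ∎

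### 4.2 Families of Type II

We prove a bound that also accounts for the *realized* shortfall
$$\mathbb W(T)=\max_i\Big\|\Big(\lambda_iT-\sum_{t=1}^Tr_i(t)X_i(t)\Big)^+\Big\|_{L^2}.$$

**Theorem 4.** *For Type II, there are $c,T_0>0$ such that the following holds for all $T\ge T_0$ and $3\le L\le\sqrt T$. Any policy with $\mathbb W(T)\le L\sqrt T$ on all feasible instances has*
$$\mathbb V(T)\ge c\sqrt T/\log^{3/2}L$$
*on some feasible instance. In particular, $\mathbb V^*(T)\ge c\sqrt T/\log^{3/2}T$.*

The last claim is the case $L=\sqrt T$, since $\mathbb W(T)\le T$ always holds.

We use the Markov brothers' inequality (DeVore and Lorentz, 1993, Chapter 4): on an interval of length $\delta$, a polynomial $h$ of degree at most $n$ satisfies
$$\max|h'|\le\frac{2n^2}{\delta}\max|h|.\tag{7}$$

*Proof.* Suppose the theorem fails. Then there is a sequence of horizons $T\to\infty$, parameters $L$ and policies that satisfy the hypothesis on $\mathbb W$ and satisfy (6) with
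$$\epsilon\sqrt T\log^{3/2}L\to0.\tag{8}$$
We will extract a *linear* filling map from these policies, and deduce that $\mathcal S$ is of Type I.

Lemma 1 applied to $\mathbf 1/N$ gives a point $\theta^0\in\Gamma\cap H$ with $\theta^0\ge1/N$. Also, since $A\ge0$ has no zero column,
$$Aw\le0\quad\Longrightarrow\quad\|w\|\le C\|(-w)^+\|.\tag{9}$$
Fix $v$ with $Av\le0$, and put $\psi(\tau)=y(\theta^0+\tau v)-\theta^0$. In Steps 1 and 2, constants may also depend on $v$.

**1. Approximating $\psi$ by a polynomial:** Under $\theta^0$, with means $\mu^0$, we have
$$T\mu_i^0(\theta_i^0-Y_i)=\Big(\lambda_iT-\sum_tr_i(t)X_i(t)\Big)+\sum_t\big(r_i(t)-\mu_i^0\big)X_i(t).$$
The last sum is a martingale with variance at most $T$. Since $A(Y-\theta^0)\le0$, Eq. (9) gives $\|Y-\theta^0\|_{L^2}\le CL/\sqrt T$.

Write $\psi(\tau)=\mathbb E_{\theta^0}[(Y-\theta^0)\Lambda_\tau]$, where $\Lambda_\tau$ is the likelihood ratio of the reward table. This ratio is a polynomial in the quantities $\mu_i(\tau)=\lambda_i/(\theta_i^0+\tau v_i)$. So $\psi$ extends holomorphically to a fixed complex disc around $0$. On this disc, a direct computation gives
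$$\mathbb E_{\theta^0}|\Lambda_\tau|^2=\prod_i\left(1+\frac{|\mu_i(\tau)-\mu_i^0|^2}{\mu_i^0(1-\mu_i^0)}\right)^{T}\le e^{CT|\tau|^2}.$$

Put $\delta=\sqrt{\log L/T}$, which tends to zero. By Cauchy–Schwarz, there is a constant $C_2>0$ such that $\|\psi(\tau)\|\le L^{C_2}\delta$ for $|\tau|\le2\delta$. Let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $n=\lceil C_2\log_2L\rceil$. Cauchy's estimates yield
$$\|\psi(\tau)-p(\tau)\|\le L^{C_2}\delta\sum_{j>n}\Big(\frac{|\tau|}{2\delta}\Big)^j\le\frac{|\tau|^2}{\delta}\qquad(|\tau|\le\delta).\tag{10}$$

**2. Linearizing $\psi$:** Put $\sigma=\delta/n^2$. By (8), $\epsilon/\sigma\to0$.

For $0\le\tau\le\delta$, the demand $\theta^0+\tau v$ is feasible. Using (6) and $y\in\Gamma$, we obtain
$$\psi(\tau)\ge\tau v-\epsilon\quad(0\le\tau\le\delta),\qquad A\psi(\tau)\le0\quad(-\delta\le\tau\le\delta).\tag{11}$$
By (9) and (10), it follows that $\|p(\tau)\|\le C(\tau+\epsilon)$ on $[0,\delta]$. In particular, $\|\psi(0)\|\le C\epsilon$.

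Fix a coordinate $i$. The polynomial $h(\tau)=(p_i(\tau)-p_i(0))/\tau$ is bounded by a constant $C$ on $[\epsilon,\delta]$. Let $h_*$ be the maximum of $|h|$ on $[0,\delta]$. By (7),
$$h_*\le C+2(\epsilon/\sigma)h_*,$$
so eventually $h_*\le2C$. Repeated use of (7) gives $|h^{(j)}(0)|\le2C(2/\sigma)^j$ for all $j\ge0$. Summing the Taylor series of $h$ and using (10), we find
$$\|\psi'(0)\|\le C,\qquad\|\psi(\tau)-\tau\psi'(0)\|\le C\big(\epsilon+\tau^2/\sigma\big)\quad(-\sigma\le\tau\le\sigma).$$

Let $J$ be the Jacobian of $y$ at $\theta^0$, so that $\psi'(0)=Jv$. Substituting $\tau=\pm\sqrt{\epsilon\sigma}$ into (11) yields
$$\|Jv\|\le C,\qquad Jv\ge v-C\sqrt{\epsilon/\sigma},\qquad\|AJv\|\le C\sqrt{\epsilon/\sigma}.\tag{12}$$

**3. Finding the private arms:** Taking $v=-e_1,\dots,-e_N$ in (12) shows that the matrices $J$ are bounded and that $AJ\to0$. Along a subsequence, they converge to a matrix $J_\infty$. It satisfies $AJ_\infty=0$, and $(J_\infty-\mathrm{Id})v\ge0$ whenever $Av\le0$.

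Applying Farkas' lemma to each row gives $J_\infty-\mathrm{Id}=-BA$ for some $B\ge0$. Hence $ABA=A$.

For a constraint $l$, choose $x$ in the relative interior of its facet. The slack $s=s(x)=A(\theta^0-x)$ has $s_l=0$ and $s_k>0$ for $k\ne l$. Since $ABs=s$ and $AB\ge0$, we get $(AB)_{lk}=0$ for all $k\ne l$. So $AB$ is diagonal, and $ABA=A$ forces $AB=\mathrm{Id}$.

For each $k$, there is therefore an arm $i$ with $a_{ki}B_{ik}>0$. For $l\ne k$, the equality $(AB)_{lk}=0$ then gives $a_{li}=0$. Thus every constraint has a private arm, which contradicts the definition of Type II. ∎

**Remarks:** The virtual queues $Q_i$ of BanditQ dominate the realized shortfall, up to a martingale of size $O(\sqrt T)$. So any policy with $\mathbb EQ_i^2(T)=O(T)$, as in the proof of Proposition 3 of Sinha (2024), has $\mathbb W(T)=O(\sqrt T)$. By Theorems 3 and 4, its worst-case penalty is $\Omega(\sqrt T)$ outside Type I.

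Theorem 4 also shows that the gain for Type II has a price. A policy with the optimal penalty must have $\mathbb W(T)\ge T^{1/2+\Omega(1)}$ on some instance. For PolyFill, summing (5) over the rounds gives $\mathbb W(T)=O(T^{1/2+\gamma})$ for any prescribed $\gamma>0$, provided $c_0$ is small enough.

## 5 Examples

**Ad slots:** Suppose that at most $k$ of the $N$ arms can be played. For $k=1$ there is a single constraint, so the family is of Type I. For $2\le k<N$, each inequality $x_i\le1$ defines a facet, and some maximal schedule omits arm $i$. The family is then of Type III, so a second slot raises the optimal penalty to $\Theta(\sqrt T)$.

**Matchings and crossbar switches:** Let the arms be the edges of $K_{n,n'}$, with $2\le n\le n'$, and let the schedules be the matchings. There is one constraint per vertex. Each arm appears in two constraints, so no arm is private.

If $n=n'$, every maximal matching is perfect, and the optimal penalty is $\Theta(\sqrt T/\log^{3/2}T)$. If $n<n'$, every matching misses a vertex, and it is $\Theta(\sqrt T)$.

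**Wireless interference:** Let the schedules be the independent sets of a perfect graph. The constraints then correspond to its maximal cliques (Chvátal, 1975). An $o(\sqrt T)$ penalty is possible exactly when every maximal clique meets every maximal independent set. These are the *CIS graphs* (see Boros et al., 2017).

The penalty is bounded exactly when every maximal clique has a vertex that lies in no other maximal clique. The three-vertex path, the four-cycle and the four-vertex path are of Types I, II and III, respectively.

## 6 Conclusion and open problems

We determined how the minimax rate violation penalty grows with the horizon for every downward-closed scheduling constraint. Our results treat $\mathcal S$ and $\lambda$ as fixed. The constants for Type II come from compactness arguments, and we make no claim of computational efficiency for general families. Finding the sharp dependence on the size of a switch remains open. It would also be interesting to classify curved capacity regions, and to extend the regret bound to arms without targets.

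## Appendix A: Proof of Proposition 1

A filling map that is merely Lipschitz would only guarantee error $\delta/D$. To obtain $\delta/D^2$, we construct one whose singularities lie on the boundary of the orthant, where polynomials approximate better.

Call $f:\mathbb R_+^M\to\mathbb R^N$ *tame* if:

- it is continuous and positively homogeneous of degree one;
- it is $C^2$ on the open orthant, and $\partial_kf(s)$ and $s_k\partial_k^2f(s)$ are bounded there for every $k$.

This is a weighted smoothness condition of the kind studied by Ditzian and Totik (1987). A tame map is Lipschitz, so $\|f(s)\|\le C\|s\|$.

**Lemma 3.** *Let $A$ be any $M\times N$ matrix for which the cone $\mathcal C=A\mathbb R^N\cap\mathbb R^M_+$ equals $A\mathbb R_+^N$. Then there is a tame map $f$ such that*
$$f(s)\ge0\quad\text{and}\quad Af(s)=s\tag{13}$$
*for every $s\in\mathcal C$.*

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Let $\Sigma$ be the probability simplex in $\mathbb R^M$.

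**1. Local construction:** For each $p\in\Sigma$, we find a tame map $f_p$ that satisfies (13) for all $s\in\mathcal C$ near $p$. If $p\notin\mathcal C$, take $f_p=0$, as $\mathcal C$ is closed. Otherwise, let $I=\{k:p_k=0\}$, which is a proper subset of $[M]$.

The matrix $A_I$ satisfies the hypothesis of the lemma. Indeed, if $A_Iw\ge0$, then $Aw+Rp\in\mathcal C$ for large $R$. This vector equals $Az$ for some $z\ge0$, and then $A_Iz=A_Iw$. The reverse inclusion is immediate. Let $g$ be the tame map for $A_I$ given by induction.

Let $W=\{w\in A\mathbb R^N:w_I=0\}$. The point $p$ is interior to $\mathcal C\cap W$ relative to $W$. Choose a small simplex around $p$ that is full-dimensional in $W\cap\{\sum_kw_k=1\}$. Its vertices $b_1,\dots,b_d\in\mathcal C$ form a basis of $W$ in which $p$ has positive coordinates.

Write $b_j=Az_j$ with $z_j\ge0$, and let $\ell:\mathbb R^M\to\mathbb R^N$ be a linear map with $\ell(b_j)=z_j$. Then $A\ell(w)=w$ on $W$, and $\ell(w)\ge0$ for $w\in W$ near $p$. Define the tame map
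$$f_p(s)=g(s_I)+\ell\big(s-Ag(s_I)\big).$$
For $s\in\mathcal C$, we have $g(s_I)\ge0$ and $s-Ag(s_I)\in W$. The latter vector tends to $p$ as $s\to p$. Hence $f_p$ satisfies (13) on $\mathcal C$ near $p$.

**2. Gluing:** Finitely many of these neighborhoods, around points $p_1,p_2,\dots$, cover $\Sigma$. Let $(\chi_j)$ be a smooth partition of unity on $\Sigma$ subordinate to them. Set $f(0)=0$ and
$$f(s)=\sum_j\chi_j\big(s/\|s\|_1\big)f_{p_j}(s).$$
By homogeneity, for $s\in\mathcal C\setminus\{0\}$ this is a convex combination of vectors satisfying (13). So $f$ satisfies (13).

The first and second derivatives of $\chi_j(s/\|s\|_1)$ are $O(\|s\|^{-1})$ and $O(\|s\|^{-2})$, respectively, while $f_{p_j}(s)=O(\|s\|)$. The product rule now shows that $f$ is tame. ∎

*Proof of Proposition 1.* We first check the hypothesis of Lemma 3. By Lemma 1, there is a strictly positive $x^0\in\Gamma\cap H$. If $s=Aw\ge0$, then for small $\eta>0$ the point $x^0-\eta w$ lies in $\Gamma$ and has slack $\eta s$. Lemma 1 then gives $s\in A\mathbb R_+^N$. The reverse inclusion holds because $A\ge0$.

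For $x\in\Gamma$ we have $s(x)=A(x^0-x)\in\mathcal C$. So the map $f$ of Lemma 3 is a filling map.

Suppose first that $\beta>0$. Substitute $u_k=(1-\cos\phi_k)/2$, and put $F(\phi)=f(\beta+\delta u)$. At $s=\beta+\delta u$,
$$\frac{\partial^2F}{\partial\phi_k^2}=\delta^2u_k(1-u_k)\,\partial_k^2f(s)+\frac\delta2\cos\phi_k\,\partial_kf(s).$$
Since $\delta u_k\le s_k$ and $f$ is tame, this has norm at most $C\delta$, uniformly in $\beta$.

For each $n\ge0$, there is an even nonnegative trigonometric polynomial $K_n$ of degree at most $n$ with
$$\int_{-\pi}^\pi K_n=1,\qquad\int_{-\pi}^\pi\phi^2K_n(\phi)\,d\phi\le\frac{C}{(n+1)^2}.$$
This is the Jackson kernel (DeVore and Lorentz, 1993, Chapter 7). Take $n=\lfloor D/M\rfloor$, and convolve $F$ with $K_n$ in each variable in turn.

Each convolution preserves the bounds on the second derivatives. By Taylor's formula and the evenness of $K_n$, each changes the function by at most $C\delta/(n+1)^2$. The result is a trigonometric polynomial that is even and of degree at most $n$ in each variable. It therefore equals $q(u)$ for an algebraic polynomial $q$ of total degree at most $Mn\le D$. This proves (2) for $\beta>0$. Both $F$ and its convolution depend continuously on $\beta$, so (2) holds for all $\beta\ge0$.

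Finally, $\|F-f(\beta)\|\le C\delta$, and convolution preserves this bound. Expand $q-f(\beta)$ in the products $\prod_k\mathsf T_{j_k}(1-2u_k)$ of Chebyshev polynomials. There are at most $(n+1)^M$ terms, each with coefficient $O(\delta)$. The absolute values of the coefficients of $\mathsf T_j(1-2u)$ sum to $\mathsf T_j(3)\le6^j$. The absolute values of the nonconstant coefficients of $q$ therefore sum to at most $C\delta(n+1)^M6^{Mn}\le\delta C^D$. ∎

## Appendix B: Proof of Lemma 2

Among the strictly positive points of $\Gamma$, choose one whose set $I$ of tight constraints is maximal under inclusion. The face $\{x\in\Gamma:A_Ix=\mathbf 1\}$ contains this point. So for each $i$, the face has a vertex whose $i$th coordinate is $1$. Let $\theta^0$ be the average of these $N$ vertices. Then $\theta^0\ge1/N$, and by maximality its tight set is exactly $I$.

We claim that every $x\ge0$ with $A_Ix=\mathbf 1$ belongs to $\Gamma$. Otherwise, the segment from $\theta^0$ to $x$ would leave $\Gamma$ at a strictly positive point with a strictly larger tight set, contradicting maximality.

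Suppose now that no vector $v$ as in the lemma exists. Then the closed cone $\ker A_I-\mathbb R^N_+$ contains every $v$ with $A_Iv<0$. Considering $v-\eta\mathbf 1$ with $\eta\downarrow0$, we see that it also contains every $v$ with $A_Iv\le0$.

Take any $x\ge0$ with $A_Ix\le\mathbf 1$. Applying the last statement to $v=x-\theta^0$ gives $w\in\ker A_I$ with $x\le\theta^0+w$. By the claim, $\theta^0+w\in\Gamma$, and hence $x\in\Gamma$.

So all constraints outside $I$ are redundant, which means that $I=[M]$. We have then shown that every $x\in\Gamma$ is dominated by a point $\theta^0+w$ of $H$. By Lemma 1, $\mathcal S$ is saturated, a contradiction. ∎
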